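# Exact Representation of Wide ReLU Networks by Narrow Networks of Quasi-Polynomial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be computed by a ReLU network with $d$ inputs, width $W$, depth $L$ and arbitrary real weights. We ask how deep a ReLU network of width $O(d)$ must be in order to equal $f$ on all of $\mathbb R^d$. This is the exact form of the width-efficiency question of Lu et al., and previous constructions require a depth exponential in $L$. We show that depth $W^{O(\log L)}$ suffices for almost every choice of weights, in every dimension, and that depth $(WL)^d\,W^{O(\log L)}$ suffices for every choice of weights. In particular, every ReLU network is a limit of narrow networks of one fixed quasi-polynomial depth. The main tool is an encoding of activation patterns at a scale which depends on the input. It allows a continuous network to resolve all activations exactly in $d+1$ stages. We also show that a superpolynomial lower bound, in fixed dimension or for generic weights, would separate arithmetic formulas from algebraic branching programs.

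## 1 Introduction

A basic question in the theory of neural networks is whether width and depth can be exchanged. Reducing the depth of a network can force an exponential increase in its width [5, 17]. Lu et al. [12] posed the opposite question: are there wide networks which cannot be realized by narrow networks unless the size increases substantially? We study this question when the two networks must compute the same function and nothing is assumed about the size or precision of the weights.

Let $\sigma(z)=\max(z,0)$, applied componentwise to vectors. A ReLU network with $d$ inputs, width $W$ and depth $L$ computes
$$
f_\theta(x)=\mathbf W_{L+1}\,\sigma\big(\mathbf W_L\cdots\sigma(\mathbf W_1x+b_1)\cdots+b_L\big)+b_{L+1}.
$$
Each of the $L$ hidden layers has $W$ neurons, the output is a scalar, and $\theta$ is the vector of all weights and biases. We write $\mathcal N_d(W,L)$ for the set of these functions on $\mathbb R^d$. This set increases with $W$ and with $L$. The problem is to find the smallest $T$ for which
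$$
\mathcal N_d(W,L)\subset\mathcal N_d(O(d),T). \tag{1.1}
$$
A width of order $d$ is necessary, since networks of width at most $d$ are not universal approximators [9].

For one hidden layer, the neurons can be evaluated one after another (see [8], and [16] for a recent treatment). For deep networks, the known exact constructions are exponentially large. Hanin [8] attains width $d+3$ on the cube, with a depth governed by a number of affine pieces which can be exponential in $L$. Vardi, Yehudai and Shamir [18] attain depth $W^{\Theta(L)}$ on $\mathbb R^d$ with width $O(d+L)$.

Much more is known about approximation. Suppose that the inputs and weights are bounded by $B$. Then width $O(d)$ and depth $O(W^2L^2\log(BW/\varepsilon))$ give error $\varepsilon$ outside a set of small probability [18]. That construction rounds all activations in a layer and packs their digits into one number. Its depth tends to infinity as $\varepsilon\to0$ or $B\to\infty$, so it gives no bound in (1.1).

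Our first two theorems replace the exponential dependence on $L$ by a quasi-polynomial one. Throughout the paper, $d\ge1$ and $W,L\ge2$, logarithms have base 2, and $C$ denotes an absolute constant whose value may vary.

**Theorem 1.** *For every $\theta$ outside a set of Lebesgue measure zero, the function $f_\theta\in\mathcal N_d(W,L)$ belongs to $\mathcal N_d(6d+60,T)$, where*
$$
T\le C\,d^5\,(WL)^3\,(4W)^{\lceil\log L\rceil}.
$$

**Theorem 2.** *We have $\mathcal N_d(W,L)\subset\mathcal N_d(10d+60,T)$, where*
$$
T\le C\,d^4\,(WL)^{d+3}\,(4W)^{\lceil\log L\rceil}.
$$

Both statements are trivial if $W\le d$, so we assume from now on that $d<W$. The two bounds are then $W^{O(\log L)}$ and $(WL)^dW^{O(\log L)}$. Thus width has no exponential advantage for generic weights in any dimension. It has none for any weights when $d$ is fixed, or even polylogarithmic in $WL$.

The map $\theta\mapsto f_\theta$ is continuous for uniform convergence on compact sets, and the complement of a null set is dense. Theorem 1 therefore has the following consequence for all weights and all dimensions.

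**Corollary 1.** *Let $T$ be as in Theorem 1. Every function in $\mathcal N_d(W,L)$ is a limit, uniformly on compact sets, of functions in $\mathcal N_d(6d+60,T)$.*

Here the depth is independent of the accuracy, the domain and the size of the weights. Allowing more width reduces the exponent.

**Theorem 3.** *Let $1\le k\le W$ be an integer. Theorems 1 and 2 remain true with widths $6d+6k+54$ and $10d+6k+54$, respectively, and with $(4W)^{\lceil\log L\rceil}$ replaced by*
$$
Q_k:=k^2\big(4\lceil W/k\rceil\big)^{\lceil\log L\rceil}.
$$

For example, fix any constant $c$. For generic weights, or in fixed dimension, the width can be reduced exactly to $W/c+O(d)$ at only polynomial cost.

It is natural to ask whether the depth can also be made polynomial at width $O(d)$. We do not decide this, but we relate it to a central problem of algebraic complexity. Let $\mathrm{IMM}_n$ be the $(1,1)$ entry of a product of $n$ matrices of indeterminates, each of size $n\times n$. The statement $\mathrm{VF}=\mathrm{VBP}$ means that $\mathrm{IMM}_n$, or equivalently the determinant, has real arithmetic formulas of size $n^{O(1)}$ (see [13]). To our knowledge, it has been neither proved nor refuted.

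We call a simulation *affine* if, for each $d,W,L$, the parameters of the narrow network are obtained from $\theta$ by one of countably many fixed affine maps. The choice of map may depend on $\theta$ in any way. All of our simulations are affine.

**Theorem 4.**

1. *If $\mathrm{VF}=\mathrm{VBP}$, then Theorems 1 and 2 hold, by affine simulations, with $(4W)^{\lceil\log L\rceil}$ replaced by $(WL)^{O(1)}$.*
2. *Conversely, suppose that for every $n$, almost every $f_\theta\in\mathcal N_1(n,n)$ has an exact affine simulation of width $O(1)$ and depth $n^{O(1)}$. Then $\mathrm{VF}=\mathrm{VBP}$.*

There are two difficulties in proving the upper bounds. The first is that a narrow network has no room for the exact activations of a wide layer. We store only the activation pattern, which is a string of bits. Given this pattern, each activation is obtained from a product of matrices, and the method of Ben-Or and Cleve [3] evaluates such products with a few registers.

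The second difficulty is more serious. The activation pattern is a discontinuous function of $x$, so no ReLU network computes it. An approximate simulation can ignore neurons whose input is close to zero, but an exact simulation cannot. Moreover, exponentially many linear regions may meet at one point.

We overcome this by storing a bit $m$ as the number $sm$, where the scale $s\ge0$ measures the neurons which are still undecided. The bit can then jump where $s=0$ without violating continuity. Each stage of the construction decides the neurons which are large at the current scale and passes to a smaller scale. A dimension argument shows that $d+1$ stages suffice, however many neurons there are. This is reminiscent of the decomposition of a vector into finitely many scales by Frank and Tardos [6], although we use no Diophantine approximation.

We remark that the narrow networks contain very large weights, whose size depends on how close $\theta$ is to certain degenerate configurations. Our results therefore concern expressive power and do not give a numerically stable conversion. We also leave open whether the factor $(WL)^d$ in Theorem 2 is necessary. On the other hand, Theorem 2 applies to networks with arbitrary skip connections, since such a network with $U$ neurons lies in $\mathcal N_d(U+2d,U)$.

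The paper is organized as follows. Section 2 collects standard constructions. Section 3 develops computation with activation patterns at a variable scale. Section 4 proves Theorems 1, 2 and 3, and Section 5 proves Theorem 4.

## 2 Basic Narrow Network Constructions

It is convenient to describe narrow networks as programs. A *program* has a read-only input $x\in\mathbb R^d$ and $r$ real registers, initially zero. It is a fixed sequence of instructions of the form
$$
R\leftarrow\alpha\qquad\text{or}\qquad R\leftarrow\sigma(\alpha),
$$
where $R$ is a register and $\alpha$ is an affine function of $x$ and the registers. The output is the final content of one designated register. There is no branching. All loops and subroutine calls below are unrolled, and the *length* is the resulting number of instructions. Maxima, minima and absolute values take a bounded number of instructions.

**Lemma 1 (Programs as Networks).** *A program with $r$ registers and length $T$ computes a function in $\mathcal N_d(2d+2r,T)$. Every parameter of the network is $0$, $\pm1$, or, up to sign, a coefficient of an instruction.*

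We will construct several programs such that, at each input, a majority of them are correct. Their median is then correct everywhere. Medians were used to remove exceptional regions in [11], and we follow Siegel [15] in taking a single median over copies of which only a few can fail at any point. The next lemma uses a formula of Ogryczak and Tamir [14] to do this without storing all of the outputs.

**Lemma 2 (Medians).** *Let $n\ge3$ be odd, and let $y_1,\dots,y_n$ be computed by programs with $r$ registers and length at most $T$. Their median is computed by a program with $r+4$ registers and length at most $Cn^2(T+r)$.*

Both lemmas are proved in Appendix A. Finally, we need a block version of the construction of Ben-Or and Cleve [3], which extends that of Barrington [1]. Its proof is included in Appendix B.

**Proposition 1 (Matrix Products).** *Let $Y$ be an entry of a product of at most $L$ matrices of indeterminates of size $W\times W$, and let $1\le k\le W$. There is a sequence of at most $Q_k$ operations on $3k$ registers, each of the form*
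$$
R\leftarrow R\pm\gamma R'
$$
*with $\gamma$ an entry of one of the matrices, with the following property. If one specified register initially contains $v$ and all others contain zero, then another specified register finally contains $Yv$.*

## 3 Computing with Activation Patterns at a Variable Scale

In this section and the next, we fix $\theta$ and $k$, and write $U=WL$, $[U]=\{1,\dots,U\}$ and $Q=Q_k$. Since $L\ge2$, we have $Q\ge WL^2\ge U$.

Number the hidden neurons $1,\dots,U$ layer by layer. Regard the output as neuron $U+1$, in layer $L+1$. Write $i\prec j$ if $i$ is a hidden neuron in the layer immediately before that of $j$. With $\bar x=(x,1)\in\mathbb R^{d+1}$, the preactivations satisfy
$$
z_j=a_j\cdot\bar x+\sum_{i\prec j}w_{ji}\,\sigma(z_i),\qquad f_\theta(x)=z_{U+1}.
$$
In the first layer, $a_j$ consists of the input weights and the bias. In later layers it contains only the bias.

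For $A\subset[U]$, replace $\sigma$ by the identity at the neurons in $A$ and by zero at the others. This defines linear forms on $\mathbb R^{d+1}$ by
$$
\ell^A_j(\xi)=a_j\cdot\xi+\sum_{i\prec j,\ i\in A}w_{ji}\,\ell^A_i(\xi). \tag{3.1}
$$
Let $\Omega$ be the $(U+1)\times(U+1)$ matrix with entries $w_{ji}$ for $i\prec j$ and zeros elsewhere. Let $P_A$ be the coordinate projection onto $A$, and set
$$
G^A=(I-\Omega P_A)^{-1}=\sum_{n=0}^{L}(\Omega P_A)^n .
$$
Then $G^A_{jj}=1$. For $i\ne j$, the entry $G^A_{ji}$ vanishes unless $i\in A$ and $i$ lies in an earlier layer than $j$. If $i$ and $j$ lie in layers $l<l'$, then $G^A_{ji}$ is an entry of
$$
(\mathbf W_{l'}D_{l'-1})\cdots(\mathbf W_{l+1}D_l), \tag{3.2}
$$
where $D_m$ is the diagonal $0$–$1$ matrix marking the neurons of layer $m$ which belong to $A$. Both $\ell_j^A$ and row $j$ of $G^A$ depend only on $A\cap[j-1]$.

We will repeatedly use the following identity. If $A\subset B$, then
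$$
\ell^B_j=\ell^A_j+\sum_{i\in B\setminus A,\ i<j}G^B_{ji}\,\ell^A_i. \tag{3.3}
$$
Indeed, (3.1) gives $(I-\Omega P_B)\ell^B=(I-\Omega P_A)\ell^A$. Hence
$$
(I-\Omega P_B)(\ell^B-\ell^A)=\Omega P_{B\setminus A}\ell^A.
$$
Multiplying by $G^B$ and using $G^B\Omega P_B=G^B-I$ proves (3.3).

We now explain how sets are stored. For $S\subset[U]$, put $\langle S\rangle=\sum_{j\in S}2^{-j}$. We say that $S$ is *stored at scale* $s\ge0$ if one register contains $s$ and another contains the *code* $s\langle S\rangle$. The case $s=0$ is allowed. For $c\ge0$, define
$$
\operatorname{clip}(v,c)=\sigma(v+c)-\sigma(v-c)-c.
$$
This equals $v$ if $|v|\le c$, and equals zero for every $v$ if $c=0$.

The next lemma is a positively homogeneous form of the bit extraction of Bartlett, Maiorov and Meir [2]. A *scratch* register is one whose initial content is irrelevant and may be overwritten.

**Lemma 3 (Gates).** *For each $j\in[U]$ and each integer $M\ge1$, there is a program of length at most $8U$, using three scratch registers, with the following property. If $S$ is stored at scale $s$, it replaces the content $v$ of a given register by*
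$$
\operatorname{clip}\big(v,\,Ms\,\mathbf 1[j\in S]\big).
$$
*In particular, the result is $\mathbf 1[j\in S]\,v$ whenever $j\notin S$ or $|v|\le Ms$.*

*Proof.* Set $y\leftarrow s\langle S\rangle$ and repeat the following instructions $j$ times:
$$
p\leftarrow\sigma\big(2^U(y-s/2)+s\big),\quad q\leftarrow\sigma\big(2^U(y-s/2)\big),\quad p\leftarrow p-q,\quad y\leftarrow2y-p.
$$
At the start of each round, $y$ is $s$ times a binary fraction with at most $U$ digits. If the leading digit is one, then $y\ge s/2$, and the round produces $p=s$. If it is zero, then $y\le s/2-2^{-U}s$, and the round produces $p=0$. The last instruction removes that digit. After $j$ rounds, $p=s\mathbf 1[j\in S]$. Three more instructions replace $v$ by $\operatorname{clip}(v,Mp)$. ∎

Combining gates with Proposition 1 lets us multiply exactly by any entry of $G^B$, provided that the number being multiplied is no larger than the scale of $B$.

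**Proposition 2.** *For each $i\in[U]$ and $j\in[U+1]$, there is a program of length at most $CUQ$, using $3k+4$ scratch registers, with the following property. For every set $B$ stored at any scale $s$, and every $v$ with $|v|\le s$, it replaces $v$ by $G^B_{ji}v$.*

*Proof.* If $j$ is not in a later layer than $i$, then $G^B_{ji}$ is $0$ or $1$ independently of $B$. Otherwise, pad the matrices in (3.2) with zeros and apply Proposition 1. Every operation with a coefficient which is not identically zero has the form
$$
R\leftarrow R\pm w_{j'i'}\mathbf 1[i'\in B]\,R'.
$$
When these operations are executed exactly, each register always contains $v$ times a number depending only on $\theta$, $B$, $i$, $j$ and the step. There are finitely many such numbers. Choose an integer $M$ which bounds their absolute values, so that all register contents are at most $Ms$ in absolute value.

To implement an operation, copy $R'$ to a temporary register, apply the gate for $i'\in B$, and add $\pm w_{j'i'}$ times the result to $R$. By induction on the step and Lemma 3, this is exact. There are at most $Q$ operations, each costing at most $CU$ instructions, and initialization costs $O(k)$. ∎

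## 4 Exact Representation of Wide Networks Using Narrow Networks

We first decompose $f_\theta(x)$ into $d+1$ contributions at decreasing scales. We then evaluate this decomposition by a program, in one way for arbitrary weights and in a faster way for generic weights.

Let $\mathcal L$ be the finite set consisting of the zero form and all forms $\ell_j^A$. Choose an integer $K\ge1$ such that
$$
\sum_i|G^A_{ji}|\le K\qquad\text{for all }A,j, \tag{4.1}
$$
and such that, for every $\mathcal S\subset\mathcal L$, every $\ell\in\mathcal L\cap\operatorname{span}\mathcal S$ and every $\xi\in\mathbb R^{d+1}$,
$$
|\ell(\xi)|\le K\max_{\ell'\in\mathcal S}|\ell'(\xi)|. \tag{4.2}
$$
An empty maximum is zero. To obtain (4.2), fix one expansion of $\ell$ for each of the finitely many pairs $(\ell,\mathcal S)$ and bound the sum of the absolute values of its coefficients.

Call $\tau\in(0,1]$ *good at $x$* if for all $\ell,\ell'\in\mathcal L$,
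$$
|\ell(\bar x)|>\tau|\ell'(\bar x)|\qquad\text{or}\qquad|\ell(\bar x)|\le\frac{\tau}{2K}|\ell'(\bar x)|. \tag{4.3}
$$
Although $\mathcal L$ may be exponentially large, its values at one point occupy only $d+1$ scales. As a result, few thresholds fail to be good.

**Lemma 4.** *For every $x\in\mathbb R^d$, at most $(d+1)^2$ of the numbers $\tau_\nu=(4K^3)^{-\nu}$, $\nu\ge1$, are not good at $x$.*

*Proof.* Order $\mathcal L$ by increasing value of $|\ell(\bar x)|$. Select each form which is not in the span of the earlier ones. At most $d+1$ forms are selected.

Every nonzero form $\ell$ lies in the span of the selected forms occurring no later than it. If $\mu$ is the absolute value at $\bar x$ of the last of these, then (4.2) gives $\mu\le|\ell(\bar x)|\le K\mu$. Thus all nonzero absolute values lie in at most $d+1$ intervals $[\mu,K\mu]$ with $\mu>0$. Their ratios lie in at most $(d+1)^2$ intervals of the form $[\lambda,K^2\lambda]$.

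If $\tau_\nu$ is not good, one of these ratios lies in $I_\nu=(\tau_\nu/(2K),\tau_\nu]$. Points in two different intervals $I_\nu$ differ by a factor greater than $2K^2$. Hence each interval $[\lambda,K^2\lambda]$ meets at most one $I_\nu$. ∎

Fix $x$ and a threshold $\tau$ which is good at $x$. We define disjoint sets $A_t,Z_t\subset[U]$. After $t$ stages, $A_t$ contains the neurons known to be active and $Z_t$ contains the undecided neurons. All other neurons are known to be inactive.

Start with $A_0=\emptyset$ and $Z_0=[U]$. Given $A_t$ and $Z_t$, put
$$
u^t=P_{Z_t}\ell^{A_t}(\bar x),\qquad s_t=\|u^t\|_\infty,\qquad V_t=\operatorname{span}\{\ell_j^{A_t}:j\in Z_t\}.
$$
Stage $t$ is the following sweep.

> Set $(B,Z)=(A_t,Z_t)$. For each $j\in Z_t$, in increasing order, let $v_j=\ell^B_j(\bar x)$.
>
> - If $v_j>\tau s_t$, move $j$ from $Z$ to $B$.
> - If $v_j<-\tau s_t$, delete $j$ from $Z$.
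> - Otherwise, leave $j$ in $Z$.
>
> The final pair is $(A_{t+1},Z_{t+1})$.

Since $\ell_j^B$ depends only on $B\cap[j-1]$, we have $v_j=\ell_j^{A_{t+1}}(\bar x)$. Throughout the sweep, $B\setminus A_t=B\cap Z_t$, and $G^B_{ji}=0$ whenever $i<j$ and $i\notin B$. Thus (3.3) gives
$$
(G^Bu^t)_j=\ell_j^B(\bar x)\quad(j\in Z_t),\qquad
(G^Bu^t)_{U+1}=\ell^B_{U+1}(\bar x)-\ell^{A_t}_{U+1}(\bar x). \tag{4.4}
$$

The sweep treats undecided neurons as inactive, so the values $v_j$ are generally not the true preactivations. The next proposition shows that the resulting errors never cause a wrong decision, and that they vanish after $d+1$ stages.

**Proposition 3.** *Suppose that $\tau$ is good at $x$. For every $t\ge0$:*

1. *$u^{t+1}=P_{Z_{t+1}}G^{A_{t+1}}u^t$ and $s_{t+1}\le\tau s_t/(2K)$.*
2. *$z_j\ge0$ for $j\in A_t$, and $z_j\le0$ for $j\in[U]\setminus(A_t\cup Z_t)$.*
3. *$V_{t+1}\subset V_t$, and the inclusion is strict if $s_t>0$.*

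*Moreover,*
$$
f_\theta(x)=a_{U+1}\cdot\bar x+\sum_{t=0}^{d}\big(G^{A_{t+1}}u^t\big)_{U+1}. \tag{4.5}
$$

*Proof.* The identity in part 1 follows from (4.4) and $Z_{t+1}\subset Z_t$. For $j\in Z_{t+1}$ we have $|v_j|\le\tau s_t$. Both $|v_j|$ and $s_t$ are absolute values at $\bar x$ of forms in $\mathcal L$, so (4.3) improves this to $|v_j|\le\tau s_t/(2K)$.

For part 2, we first prove a perturbation bound. Suppose that the assertions of part 2 hold for a given $t$ and all neurons $i<j$. Let $B=A_t\cup\{i\in Z_t:z_i>0\}$. Then $\sigma(z_i)=\mathbf 1[i\in B]z_i$ for $i<j$, so induction in (3.1) gives $z_j=\ell_j^B(\bar x)$. By (3.3) and (4.1),
$$
|z_j-\ell_j^{A_t}(\bar x)|\le Ks_t. \tag{4.6}
$$

Part 2 is vacuous for $t=0$. Assuming it for $t$, we prove it for $t+1$ by induction on $j$. Only a neuron $j$ decided during stage $t$ needs consideration. By (4.6) for $t+1$ and part 1,
$$
|z_j-v_j|\le Ks_{t+1}\le\tau s_t/2.
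$$
Since $|v_j|>\tau s_t$, the numbers $z_j$ and $v_j$ have the same sign. This proves part 2.

The inclusion in part 3 follows from (3.3), because $Z_{t+1}$ and $A_{t+1}\setminus A_t$ are subsets of $Z_t$. If $V_{t+1}=V_t$, then (4.2) gives $s_t\le Ks_{t+1}\le s_t/2$, and so $s_t=0$.

Finally, suppose that $s_{d+1}>0$. By part 1, all earlier scales are positive. Since $\dim V_0\le d+1$, part 3 gives $V_{d+1}=\{0\}$, which contradicts $s_{d+1}>0$. Hence $s_{d+1}=0$. Now (4.6) with $j=U+1$ gives $f_\theta(x)=\ell_{U+1}^{A_{d+1}}(\bar x)$. The sum in (4.5) telescopes by (4.4), which completes the proof. ∎

Next we implement one stage. A *fetch routine* for $u^t$ is a family of programs, one for each $i\in[U]$, which write $u_i^t$ into a fixed register and leave all stored data unchanged. For $u^0$, this is the single instruction computing $a_i\cdot\bar x$.

**Lemma 5.** *Suppose that $\tau$ is good at $x$ and that $u^t$ has a fetch routine of length at most $c$. If $t\ge1$, suppose also that $A_t$ and $Z_t$ are stored at scale $s_{t-1}$.*

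*There is a program of length at most $CU^2(c+UQ)$ which stores $A_{t+1}$ and $Z_{t+1}$ at scale $s_t$ and adds the $t$-th summand of (4.5) to an output register. Afterwards, $u^{t+1}$ has a fetch routine of length at most $U(c+CUQ)$, which calls the routine for $u^t$.*

*These programs do not depend on $x$. They need four new registers and $3k+4$ scratch registers, and the scratch registers may be shared with the routine for $u^t$.*

*Proof.* The four new registers hold $s_t$, the codes of $B$ and $Z$, and an accumulator.

First compute $s_t=\max_i|u_i^t|$ using $U$ fetches. Next store $(B,Z)=(A_t,Z_t)$ at scale $s_t$. For $t=0$ the codes are $0$ and $(1-2^{-U})s_0$. For $t\ge1$, use
$$
s_t\langle S\rangle=\sum_{j=1}^U2^{-j}\,\mathbf 1[j\in S]\,s_t.
$$
Each term is computed by a gate at the old scale. This is valid because $s_t\le s_{t-1}$.

For any $j$, we can now accumulate
$$
(G^Bu^t)_j=\sum_{i=1}^UG^B_{ji}u_i^t \tag{4.7}
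$$
one term at a time. We fetch $u_i^t$ and apply Proposition 2, which is valid since $|u_i^t|\le s_t$. The cost is at most $U(c+CUQ)$. No scratch value needs to survive a fetch.

Perform the following for $j=1,\dots,U$. Evaluate (4.7), whose absolute value is at most $Ks_t$, and apply the gate for $j\in Z$ with $M=K$. By (4.4), the result $v$ equals $v_j$ if $j\in Z_t$, and equals zero otherwise. Define
$$
\chi(v)=\frac2\tau\big(\sigma(v-\tau s_t/2)-\sigma(v-\tau s_t)\big).
$$
By (4.3), either $|v|>\tau s_t$ or $|v|\le\tau s_t/2$. Consequently, $\chi(\pm v)=s_t\mathbf 1[\pm v>\tau s_t]$. Add $2^{-j}\chi(v)$ to the code of $B$, and subtract $2^{-j}(\chi(v)+\chi(-v))$ from the code of $Z$. This performs step $j$ of the sweep. All of these formulas remain valid when $s_t=0$.

After the sweep, evaluate (4.7) for $j=U+1$ and add it to the output. By part 1 of Proposition 3, a fetch of $u_j^{t+1}$ consists of evaluating (4.7) with the final codes and applying the gate for $j\in Z_{t+1}$. The length bounds follow by counting the calls. ∎

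We prove Theorems 1 and 2 for general $k$, which also proves Theorem 3. We begin with arbitrary weights.

*Proof of Theorem 2.* Fix $\tau$. Initialize the output to $a_{U+1}\cdot\bar x$ and apply Lemma 5 for $t=0,\dots,d$, retaining the registers of every stage. By (4.5), the resulting program outputs $f_\theta(x)$ whenever $\tau$ is good at $x$.

Let $c_t$ be the length of the fetch routine for $u^t$. Then $c_0=1$ and $c_{t+1}\le U(c_t+q)$, where $q=CUQ$. Since $U\ge2$, we have
$$
c_{t+1}+2q\le U(c_t+2q),
$$
and hence $c_t\le CU^{t+1}Q$. Stage $t$ therefore has length at most $CU^{t+3}Q$, and the whole program has length at most $CU^{d+3}Q$.

The program uses four registers per stage, one register for fetching $u^0$, one output register and $3k+4$ scratch registers. This gives $4d+3k+10$ registers.

Construct this program for each of $\tau_1,\dots,\tau_n$, where $n=2(d+1)^2+1$. By Lemma 4, at every $x\in\mathbb R^d$ more than half of the outputs equal $f_\theta(x)$. Their median is therefore $f_\theta(x)$, whatever the other outputs are. Lemmas 1 and 2 give a network of width at most $10d+6k+28$ and depth at most $Cd^4U^{d+3}Q$. ∎

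The factor $U^d$ arises because each fetch routine calls the preceding one $U$ times. For generic weights, we will show that all but $d$ coordinates of $u^t$ can be read directly from the input. The remaining coordinates fit into registers, so the recursion can be removed.

Call $\theta$ *regular* if the following holds for every $A\subset[U]$ and every $\xi\in\mathbb R^{d+1}$ such that $\ell_i^A(\xi)\ne0$ for all $i\in A$:
$$
\#\big\{j\in[U]:\ \ell_j^A(\xi)=0\text{ and }i\prec j\text{ for some }i\in A\big\}\le d.
$$
This is a general position condition. Related transversality properties of ReLU networks are studied in [7].

**Lemma 6.** *Almost every $\theta$ is regular.*

*Proof.* Let $N$ be the number of parameters. If $\theta$ is not regular, there are $A$, $\xi$, neurons $j_1<\dots<j_{d+1}$, and neurons $i_\nu\in A$ with $i_\nu\prec j_\nu$, such that
$$
\ell^A_{j_\nu}(\xi)=0,\qquad\ell^A_{i_\nu}(\xi)\ne0.
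$$
In particular $\xi\ne0$, and we may rescale it so that one coordinate equals one. There are finitely many choices of $A$, the neurons and this coordinate. Fix one choice.

By (3.1), the $\nu$-th equation has the form
$$
w_{j_\nu i_\nu}\,\ell^A_{i_\nu}(\xi)+g_\nu=0.
$$
Here $\ell^A_{i_\nu}(\xi)$ and $g_\nu$ are polynomials in $\xi$ and $\theta$ which do not involve $w_{j_\mu i_\mu}$ for $\mu\ge\nu$. Solving the equations in order expresses these $d+1$ weights as rational functions of the other $N-d-1$ parameters and the $d$ free coordinates of $\xi$. The denominators do not vanish at the point in question.

Thus $\theta$ lies in the image of a smooth map from an open subset of $\mathbb R^{N-1}$ to $\mathbb R^N$. Such an image has measure zero. ∎

Define
$$
E_t=\{j\in Z_t:\ i\prec j\text{ for some }i\in A_t\}.
$$
By (3.1),
$$
u_j^t=a_j\cdot\bar x\qquad\text{for }j\in Z_t\setminus E_t. \tag{4.8}
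$$

**Lemma 7.** *If $\theta$ is regular and $\tau$ is good at $x$, then $|E_t|\le d$ for every $t$.*

*Proof.* We claim that $\ell_i^{A_t}\notin V_t$ for each $i\in A_t$. Suppose that $i$ became active during stage $h<t$. Then $\ell_i^{A_{h+1}}(\bar x)>\tau s_h$. By (4.2), every form in $\mathcal L\cap V_{h+1}$ has absolute value at most $Ks_{h+1}\le\tau s_h/2$ at $\bar x$. Hence $\ell_i^{A_{h+1}}\notin V_{h+1}$.

Since $A_t\setminus A_{h+1}\subset Z_{h+1}$, identity (3.3) shows that $\ell_i^{A_t}-\ell_i^{A_{h+1}}\in V_{h+1}$. Therefore $\ell_i^{A_t}\notin V_{h+1}$. The claim follows because $V_t\subset V_{h+1}$.

Let $F\subset\mathbb R^{d+1}$ be the common kernel of the forms in $V_t$. By the claim, none of the forms $\ell_i^{A_t}$ with $i\in A_t$ vanishes identically on $F$. A real vector space is not a finite union of proper subspaces, so there is a $\xi\in F$ at which all of them are nonzero. Every $j\in E_t$ satisfies $\ell_j^{A_t}(\xi)=0$, and regularity gives $|E_t|\le d$. ∎

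*Proof of Theorem 1.* Let $\theta$ be regular. We describe a program for a fixed $\tau$ and verify it at inputs where $\tau$ is good.

At the end of stage $t$, the program will hold a *record* of $d+4$ registers. Abbreviate
$$
s=s_t,\qquad(A,Z,E)=(A_{t+1},Z_{t+1},E_{t+1}).
$$
The record consists of $s$, the codes of $A$, $Z$ and $E$ at scale $s$, and slots $H_1,\dots,H_d$. If $j$ is the $\rho$-th element of $E$, then $H_\rho=u_j^{t+1}$. Unused slots contain zero. Lemma 7 ensures that there are enough slots.

Lemma 5 provides $s$ and the codes of $A$ and $Z$. We obtain the code of $E$, in at most $CU^3$ instructions, by applying gates to $s$ and using
$$
s\mathbf 1[j\in E]=\min\Big(s\mathbf 1[j\in Z],\ \sum_{i\prec j}s\mathbf 1[i\in A]\Big).
$$

To address the slots for a given $j$, compute
$$
p_j=s\mathbf 1[j\in E],\qquad n_j=\sum_{i\le j}s\mathbf 1[i\in E].
$$
This takes at most $CU^2$ instructions. Then, for one value of $\rho$ at a time, compute
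$$
e_{j\rho}=\sigma\big(p_j-|n_j-\rho s|\big).
$$
This number equals $s$ if $j$ is the $\rho$-th element of $E$, and equals zero otherwise.

Initialize the slots to zero. For each $j$, compute $u_j^{t+1}$ by the routine of Lemma 5, and add $\operatorname{clip}(u_j^{t+1},e_{j\rho})$ to $H_\rho$ for every $\rho$. Since $|u_j^{t+1}|\le s$, this fills the slots correctly.

By (4.8), we now have
$$
u_j^{t+1}=\operatorname{clip}\big(a_j\cdot\bar x,\ s\mathbf 1[j\in Z\setminus E]\big)+\sum_{\rho=1}^d\operatorname{clip}(H_\rho,e_{j\rho}). \tag{4.9}
$$
The code of $Z\setminus E$ is the difference of two stored codes. Note that $a_j\cdot\bar x$ may be much larger than $s$, but only when $j\notin Z\setminus E$. In that case the first term is zero, as required.

Formula (4.9) is a fetch routine for $u^{t+1}$ of length at most $C(U^2+d)\le CUQ$. It uses only the input and the new record. We use it in stage $t+1$, and the preceding record may then be overwritten. Each stage, including the construction of its record, therefore has length at most $CU^3Q$. By (4.5), the $d+1$ stages compute $f_\theta(x)$.

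We use two records, two accumulators for (4.7) and (4.9), three registers for addressing, one output register and $3k+4$ scratch registers. The total is $2d+3k+18$. As before, take the median over $\tau_1,\dots,\tau_n$ with $n=2(d+1)^2+1$. Lemmas 1, 2 and 4 give a network equal to $f_\theta$ on $\mathbb R^d$, of width at most $6d+6k+44$ and depth at most $Cd^5U^3Q$. Lemma 6 completes the proof. ∎

In both constructions, each coefficient of an instruction is either a parameter of $f_\theta$, up to sign, or a rational number determined by $d,W,L,k$ and the integers $K$ and $M$. By Lemma 1, both simulations are affine.

## 5 Lower Bounds and Arithmetic Formulas

In fixed dimension, or for generic weights, the only superpolynomial cost in our construction comes from Proposition 1. We now show that small formulas for $\mathrm{IMM}_n$ would remove this cost, and that an affine simulation can remove it only if such formulas exist.

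We use two classical results. First, an arithmetic formula of size $S$ has an equivalent formula of depth $O(\log S)$ [4]. Second, let $Y$ be computed by a formula of depth $h$. Then the operation $R_1\leftarrow R_1+YR_2$ can be performed on three registers by at most $4^h$ operations $R\leftarrow R\pm\gamma R'$, where each $\gamma$ is a variable or a constant [3].

*Proof of Theorem 4.* Suppose that $\mathrm{VF}=\mathrm{VBP}$. Any entry of a product of at most $L$ matrices of size $W\times W$ is obtained from $\mathrm{IMM}_n$, with $n=\max(W,L)$, by substituting variables, zeros and ones. The two results above therefore give Proposition 1 with three registers and $(WL)^{O(1)}$ operations, some of which have constant coefficients.

Operations with constant coefficients need no gate. Proposition 2 and all of Section 4 thus apply with $k=1$ and with $Q$ replaced by a polynomial in $WL$ which is at least $U$. The new constants do not depend on $\theta$, so the simulations remain affine. This proves part 1.

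For part 2, let $w=O(1)$ and $T=n^{O(1)}$ be the width and depth of the simulation. If all coordinates of $\theta$ are positive, every neuron of $f_\theta$ is active on $(0,\infty)$. Its slope there is the polynomial
$$
Y(\theta)=\mathbf W_{n+1}\mathbf W_n\cdots\mathbf W_1.
$$

The activation pattern of the narrow network is constant on some open subinterval of $(0,\infty)$. On that interval, its slope is a product of at most $T+1$ matrices of size at most $w\times w$. The entries of these matrices are affine functions of $\theta$, determined by the activation pattern and by the affine map used in the simulation.

There are countably many choices of map and pattern. Hence one such product equals $Y(\theta)$ on a set of positive measure. Both are polynomials, so they are identical.

Splitting the product in half recursively gives a formula with at most $(2w)^{\lceil\log(T+1)\rceil}=n^{O(1)}$ leaves, each an affine function of the $O(n^3)$ coordinates of $\theta$. Thus $Y$ has formulas of polynomial size. Since $\mathrm{IMM}_{n-1}$ is obtained from $Y$ by substituting zeros and ones, $\mathrm{VF}=\mathrm{VBP}$. ∎

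Consequently, a superpolynomial lower bound on the depth in Theorem 1, or in Theorem 2 for any fixed $d$, would give a superpolynomial formula lower bound for the determinant. For comparison, the classical lower bound for the $n\times n$ determinant is of order $n^3$ [10]. Part 2 of Theorem 4 concerns affine simulations only. It leaves open whether polynomial depth can be achieved by allowing the narrow network to use more complicated functions of the original weights.

## A Elementary Constructions

*Proof of Lemma 1.* Hidden layer $t$ contains $\sigma(x_i)$ and $\sigma(-x_i)$ for each input coordinate. It also contains two neurons for each register, whose difference is the content of that register after instruction $t$.

An unchanged register $R$ is represented by $\sigma(R)$ and $\sigma(-R)$. For the instruction $R\leftarrow\alpha$, use $\sigma(\alpha)$ and $\sigma(-\alpha)$. For $R\leftarrow\sigma(\alpha)$, use $\sigma(\alpha)$ and $0$. In every case the preactivations are affine functions of the preceding layer, with coefficients of the stated kind. The output layer subtracts the two neurons of the output register. ∎

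*Proof of Lemma 2.* Let $S_m$ be the sum of the $m$ largest numbers among $y_1,\dots,y_n$. For $1\le m\le n$,
$$
S_m=\min_{1\le i\le n}\Big(m\,y_i+\sum_{j=1}^n\sigma(y_j-y_i)\Big).
$$
Indeed, summing $y_j\le y_i+\sigma(y_j-y_i)$ over the $m$ largest entries shows that each expression is at least $S_m$. Equality holds when $y_i$ is the $m$-th largest entry.

The median is $S_m-S_{m-1}$ with $m=(n+1)/2$. Use four additional registers for $y_i$, the inner sum, the running minimum and the result. Whenever some $y_j$ is needed, clear the original $r$ registers and rerun its program. There are $O(n^2)$ such runs. ∎

## B Matrix Product Construction

*Proof of Proposition 1.* Let $m=\lceil W/k\rceil$. Pad the matrices with zeros and divide each into $m\times m$ blocks of size $k\times k$. Group the registers into three vectors in $\mathbb R^k$.

We prove the following by induction on $h$. Let $\mathbf Y$ be a block of a product of at most $2^h$ matrices, and let $\mathbf R,\mathbf R'$ be any two distinct register vectors. Either of the operations
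$$
\mathbf R\leftarrow\mathbf R\pm\mathbf Y\mathbf R'
$$
can be performed in at most $k^2(4m)^h$ scalar operations, for arbitrary initial contents, with all other registers restored.

For a single matrix, $k^2$ operations suffice. Otherwise, split the product into two products of at most $2^{h-1}$ matrices each. This expresses $\mathbf Y$ as a sum of $m$ terms $\mathbf Y_1\mathbf Y_2$, where $\mathbf Y_1$ and $\mathbf Y_2$ are blocks of the shorter products.

Let $\mathbf R''$ be the third register vector. For each term, perform
$$
\mathbf R\leftarrow\mathbf R\mp\mathbf Y_1\mathbf R'',\qquad
\mathbf R''\leftarrow\mathbf R''+\mathbf Y_2\mathbf R',\qquad
\mathbf R\leftarrow\mathbf R\pm\mathbf Y_1\mathbf R'',\qquad
\mathbf R''\leftarrow\mathbf R''-\mathbf Y_2\mathbf R'.
$$
This adds $\pm\mathbf Y_1\mathbf Y_2\mathbf R'$ to $\mathbf R$ and restores $\mathbf R''$. There are $4m$ recursive calls, which proves the claim.

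Finally, take $h=\lceil\log L\rceil$ and let $\mathbf Y$ be the block containing $Y$. Place $v$ in the coordinate of $\mathbf R'$ corresponding to the column of $Y$, and set all other registers to zero. The coordinate of $\mathbf R$ corresponding to its row then receives $Yv$. ∎
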